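# THE TRUE VARIANCE FUNCTION CAN MAKE JOINT METAMODEL-BASED SOBOL' INDEX ESTIMATORS INCONSISTENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A joint metamodel uses its variance component to weight the data for its mean component. This paper asks what happens when the variance component is exact. We consider a Gaussian process with a fixed Gaussian kernel, at least two inputs, and a variance function that vanishes to order $\alpha$ at finitely many values of one input. The fit is consistent for every smooth mean function if and only if $\alpha\le2$. For $\alpha>2$ we find the exact exponent of divergence, along a subsequence, whenever the mean function is not entire on one of the zero hyperplanes. In contrast, weighting by kernel-smoothed squared residuals, capped from above, is strongly consistent under mild conditions for variance functions that are positive almost everywhere.

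## 1 INTRODUCTION

Sobol' indices of an expensive stochastic simulation model are often estimated from a joint metamodel of its mean and variance functions (Marrel et al. 2012). Building on Janon et al. (2014), Zhang et al. (2023) gave accuracy conditions on the two metamodels for the asymptotic normality of such estimators. In practice the metamodels are fitted alternately, and the variance metamodel supplies the noise variances of a heteroscedastic Gaussian process (GP); see also Kersting et al. (2007) and Ankenman et al. (2010). Zhang et al. (2023) observed that the *more* accurate of their two variance metamodels made this GP unstable as the training sample grew. Their test problem has a variance function that vanishes quadratically along lines. This raises a basic question: would the procedure be consistent if the variance metamodel were perfect?

The true variances are the usual benchmark. In linear models with variances bounded away from zero, estimated weights match them asymptotically (Carroll 1982; Robinson 1987). In a location model, variances near zero even accelerate convergence (Sarantsev 2026). Wang and Haaland (2019) bound the error of stochastic kriging for mean functions drawn from the GP prior. The closest negative results are of two kinds. Inverse-variance weights can be harmful in misspecified parametric models (Long 2017; Sung et al. 2022). Noise-free interpolation with the Gaussian kernel has a Runge phenomenon (Platte and Driscoll 2005); see Karvonen and Oates (2026) for other defects of this kernel. In our setting the kernel is universal, every observation is noisy, and the unweighted fit is consistent.

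We give two answers, both for independent and for Latin hypercube designs. First, take a fixed Gaussian kernel and at least two inputs, and let the variance vanish to order $\alpha$ at finitely many values of the first input. With the true variances, the fit is consistent for smooth mean functions if $\alpha\le2$. If $\alpha>2$ and the mean function is Lipschitz but not entire on some zero hyperplane, its error is $n^{\kappa+o(1)}$, at least along a subsequence of training sample sizes $n$, where

$$\kappa=\min\{j,\ \alpha-1-j\}\qquad\text{for } 2j<\alpha\le 2j+2,\quad j=1,2,\ldots. \tag{1}$$

The estimated index of the only input that affects the mean can then tend to zero. Second, take a universal Sobolev-type kernel, continuous mean and variance functions, and sub-Gaussian noise. If the variance is positive almost everywhere, any fixed number of iterations with kernel-smoothed squared residuals, capped from above, is strongly consistent under standard bandwidth conditions. No lower truncation or sample splitting is needed. We know of no earlier threshold or rate of the first kind, and of no earlier consistency proof for the iteration that allows the variance to vanish.

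Section 2 defines the estimators, Section 3 proves the two results, and Section 4 applies them to two examples.

## 2 JOINT METAMODEL-BASED ESTIMATION

Let $X$ be uniform on $\mathcal X=[0,1]^p$, and let $\mathcal Y=f(X,\varepsilon)$ with $\varepsilon$ independent of $X$. Write $Y_m(x)=\mathbb E(\mathcal Y\mid X=x)$ and $Y_d(x)=\mathrm{Var}(\mathcal Y\mid X=x)$. The Sobol' index of $X_u$, for $u\subset\{1,\ldots,p\}$, is

$$S^{X_u}=\frac{\mathrm{Var}(\mathbb E(Y_m\mid X_u))}{\mathrm{Var}(Y_m)+\mathbb E(Y_d)}.$$

Function norms are taken over $\mathcal X$, and $\mathrm{sd}(g)$ is the standard deviation of $g(X)$ for a given function $g$.

**The Sobol' Index Estimators.** Given metamodels $\widetilde Y_m$ and $\widetilde Y_d$, let $X'$ be an independent copy of $X$. Put $U=\widetilde Y_m(X)$, $U'=\widetilde Y_m(X_u,X'_{-u})$ and $U''=\widetilde Y_m(X')$. Let a bar denote the average over $N$ independent Monte Carlo (MC) draws of $(X,X')$. The two estimators of Zhang et al. (2023) are

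$$\widetilde S^{X_u}=\frac{\overline{UU'}-\overline U\;\overline{U'}}{\overline{U^2}-\overline U^2+\overline{\widetilde Y_d(X)}},\qquad \widetilde T^{X_u}=\frac{\overline{U(U'-U'')}}{\overline{U^2}-\overline U^2+\overline{\widetilde Y_d(X)}}. \tag{2}$$

Both converge in probability to $S^{X_u}$ as $n,N\to\infty$ if

$$\|\widetilde Y_m-Y_m\|_2+\|\widetilde Y_d-Y_d\|_1\to0\quad\text{in probability}. \tag{3}$$

Indeed, by the Cauchy–Schwarz inequality, each average in (2) then differs from its version with the true functions by a term whose conditional absolute mean tends to zero.

**The Mean Metamodel.** The design $x_1,\ldots,x_n$ is either an independent uniform sample or a Latin hypercube sample (LHS) with uniform positions inside the strata. One independent run at each point gives $y_i=Y_m(x_i)+\xi_i$. Let $K$ be a fixed, strictly positive definite kernel with reproducing kernel Hilbert space $H$. For noise variances $v=(v_i)$, the zero-mean GP predictor is

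$$G_vy=(K(\cdot,x_i))_i^\top\big((K(x_i,x_{i'}))_{i,i'}+\mathrm{diag}(v)\big)^{-1}y.$$

For positive $v$, define $A_v(g,\varphi)=\sum_i g(x_i)\varphi(x_i)/v_i+\langle g,\varphi\rangle_H$ and $A_v(g)=A_v(g,g)$. Then $g=G_vy$ satisfies

$$A_v(g,\varphi)=\sum_i y_i\varphi(x_i)/v_i\quad(\varphi\in H),\qquad\text{and hence}\qquad A_v(g)\le\sum_i y_i^2/v_i. \tag{4}$$

We apply $G_v$ to a function by applying it to the values at the design points.

**The Iterative Procedure.** Fix a nugget $\lambda>0$ and a cap $M\in(0,\infty]$. Let $W$ be a smoothing kernel and $h=h_n$ a bandwidth. Start from $g_1=G_{(\lambda,\ldots,\lambda)}y$, and for $l\ge1$ set

$$V_l(x)=\frac{\sum_i W((x-x_i)/h)\,(y_i-g_l(x_i))^2}{\sum_i W((x-x_i)/h)},\qquad g_{l+1}=G_vy\ \text{ with }\ v_i=\min\{V_l(x_i),M\}. \tag{5}$$

For $M=\infty$, the pair $(g_2,V_2)$ is Variant 2 of Zhang et al. (2023) with fixed hyperparameters.

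## 3 ASYMPTOTIC ANALYSIS

We first analyze the fit that uses the true variances and then turn to procedure (5). Positive constants $c,C$ may change from line to line, and $n$ is large. We write $a\lesssim b$ for $a\le C(\log n)^Cb$, and "w.h.p." for "with probability tending to one." Let $\#B$ be the number of design points in a set $B$ of volume $|B|$.

**Lemma 1** For either design, if $0<\eta<1$ and all sides of a box $B\subset\mathcal X$ are at least $C/(\eta n)$, then $\mathbb P(|\#B-n|B||>\eta n|B|)\le2\exp(-c\eta^2n|B|)$.

*Proof.* For independent points this is Chernoff's bound. For an LHS and a box made of whole strata, impose the $p$ coordinate constraints in turn. Each count is hypergeometric given the preceding one. Sampling without replacement has a moment generating function no larger than sampling with replacement (Hoeffding 1963, Theorem 4). Hence $\mathbb E\zeta^{\#B}\le(1+|B|(\zeta-1))^n$ for $\zeta>0$, and Chernoff's bound applies again. A general box lies between two such boxes whose volumes are within a factor $1\pm\eta/4$ of its own. $\square$

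### 3.1 Analysis of the Estimators Using the True Variance Function

Write $x=(t,z)$, where $t$ is the first coordinate.

**Assumption 1** We have $p\ge2$ and $K(x,x')=\theta_0\exp(-\sum_l\theta_l(x^{(l)}-x'^{(l)})^2)$ with fixed $\theta_0,\ldots,\theta_p>0$. The function $Y_m$ is Lipschitz, and $Y_d(x)=d(t)^\alpha s(x)$. Here $\alpha>0$, the function $s$ is positive and Lipschitz, and $d(t)$ is the distance from $t$ to a finite nonempty set $Z\subset[0,1]$.

In this subsection $v_i=Y_d(x_i)$, and we drop the subscript $v$. Put $w_i=1/v_i$, $d_i=d(t_i)$ and $\gamma=(\alpha-1)/2$. Define $\kappa$ by (1) if $\alpha>2$, and set $\kappa=0$ otherwise.

The functions $(\theta_0(2\theta)^\beta/\beta!)^{1/2}x^\beta\exp(-\sum_l\theta_l(x^{(l)})^2)$, with $\theta=(\theta_1,\ldots,\theta_p)$ and $\beta$ a multi-index, form an orthonormal basis of $H$ (Steinwart et al. 2006). Thus every $g\in H$ is entire, with $|g(\zeta)|\le C\|g\|_He^{C|\zeta|^2}$. Estimate its homogeneous part of degree $k$ by Cauchy's inequality at radius $\sqrt k$. For fixed $r$, the Taylor polynomial $P_q$ of large degree $q$ then satisfies

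$$\|g-P_q\|_{C^r}\le(C/q)^{q/2}\|g\|_H. \tag{6}$$

Let $D=\lceil\log n\rceil$. The *cells* of a box are obtained by cutting each side into $D^3$ equal parts. A *slab* is a box $I\times[0,1]^{p-1}\subset\mathcal X$. For each $a\in Z$, fix a slab $\Sigma_a$ whose interval has endpoint $a$ and length $D^{3p+2}/n$. A set of design points is *regular* if

1. $\min_id_i\ge1/(nD)$ and $\sum_i1/d_i\le nD^2$;
2. every cell of $\mathcal X$ contains at least $n/(2D^{3p})$ points;
3. every cell of every $\Sigma_a$ contains a point.

W.h.p., the design and all its subsets of size $n-1$ are regular. The first condition follows from a union bound and from $\mathbb E\sum_id_i^{-1}\mathbf 1\{d_i\ge1/(nD)\}\le CnD$. The others follow from Lemma 1. The first condition implies that, for each fixed real $b$,

$$\sum_id_i^{-b}\lesssim\max\{n,n^b\}. \tag{7}$$

**Lemma 2** Fix integers $r,k\ge0$ and $B>0$. The following bounds hold uniformly in $g\in H$. The first two require only that the kernel be Gaussian.

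1. For every real $\mu$, $\|g-\mu\|_{C^r}\lesssim\|g-\mu\|_2+n^{-B}\|g\|_H$.
2. If every cell of a slab $\Sigma$ of width $\rho$ contains a design point, then on $\Sigma$,
$$|\partial_t^kg|+|\nabla_z\partial_t^kg|\lesssim\rho^{-k}\Big(\max_{x_i\in\Sigma}|g(x_i)|+n^{-B}\|g\|_H\Big).$$
3. Under Assumption 1, for a regular design and $a\in Z$,
$$\|g\|_{C^r}\lesssim n^{-1/2}A(g)^{1/2},\qquad\|\partial_t^kg(a,\cdot)\|_{C^1}\lesssim n^{k-\alpha/2}A(g)^{1/2}. \tag{8}$$

*Proof.* By (6), we may replace $g$ by a polynomial $P$ of degree $D$, with an error of at most $n^{-B}\|g\|_H$ for any fixed $B$. On a box, Markov's polynomial inequality bounds each partial derivative of $P$ by $2D^2\sup|P|$ divided by the corresponding side length. Hence $|P|\ge\frac12\sup|P|$ throughout some cell.

For the box $\mathcal X$, this gives $\|P-\mu\|_\infty\lesssim\|P-\mu\|_2$, and $n\|P\|_\infty^2\lesssim\sum_iP(x_i)^2$ for a regular design. For a slab, it gives $\sup_\Sigma|P|\le2\max_{x_i\in\Sigma}|P(x_i)|$. Repeated use of Markov's inequality proves parts 1 and 2 and, since $w_i\ge c$, the first bound in (8). The second bound follows from part 2, because $|g(x_i)|\lesssim n^{-\alpha/2}A(g)^{1/2}$ on $\Sigma_a$. $\square$

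We begin with the upper bound. It also shows that the noise is not the source of any divergence.

**Proposition 1** Under Assumption 1, a regular design satisfies $\|Gy\|_\infty\lesssim n^\kappa\max_i|y_i|$ for all $y\in\mathbb R^n$. Moreover, $\|G\xi\|_\infty\lesssim n^{-1/2}$ w.h.p.

*Proof.* Let $\max_i|y_i|\le1$ and $g=Gy$. By (4) and (7), $A(g)\lesssim\max\{n,n^\alpha\}$. If $\alpha\le1$, the first claim follows from (8). Otherwise put $J=\lceil\gamma\rceil$, and note that $\kappa=\max\{J-1,\alpha-1-J\}$.

Write $H=H_1\otimes H'$ according to $x=(t,z)$. Let $\Pi$ be the orthogonal projection of $H_1$ onto the span of the representers of $\varphi\mapsto\varphi^{(k)}(a)$, for $a\in Z$ and $k<J$. Set $g_-=(\Pi\otimes\mathrm{Id})g$ and $g_+=g-g_-$. These functions are orthogonal in $H$. The $t$-derivatives of $g_+$ of order less than $J$ vanish for $t\in Z$, and

$$g_-(t,z)=\sum_{a\in Z}\sum_{k<J}\chi_{a,k}(t)\,\partial_t^kg(a,z)$$

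for fixed smooth functions $\chi_{a,k}$. By (8), $|\partial_t^kg(a,z)|\lesssim n^k$. Taylor expansion from the nearest point of $Z$ therefore gives

$$|g_-(x_i)|\lesssim\sum_{k<J}(nd_i)^k,\qquad|g_+(x_i)|\lesssim d_i^J\mu,\qquad\text{where }\mu=n^{-1/2}A(g_+)^{1/2}.$$

Taking $\varphi=g_+$ in (4) and using (7), we obtain

$$n\mu^2=\sum_iw_i(y_i-g_-(x_i))g_+(x_i)\lesssim\mu\sum_{k<J}n^k\sum_id_i^{k+J-\alpha}\lesssim\mu\max\{n^J,n^{\alpha-J}\}.$$

Thus $\|g_+\|_\infty\lesssim\mu\lesssim n^\kappa$. Also $\|g_-\|_\infty\lesssim n^{J-1}\le n^\kappa$, which proves the first claim.

Let $\Gamma$ be the reproducing kernel of $(H,A)$. Then $G\xi=\sum_iw_i\xi_i\Gamma(\cdot,x_i)$. Given a regular design, $G\xi(x)$ has mean zero and variance $\sum_iw_i\Gamma(x,x_i)^2\le\Gamma(x,x)\lesssim1/n$, by (8). By (4), the conditional mean of $\|G\xi\|_H^2$ is at most $n$. So w.h.p. $\|G\xi\|_2\lesssim n^{-1/2}$ and $\|G\xi\|_H\le n$, and Lemma 2(1) gives the second claim. $\square$

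The lower bound reflects the following mechanism. A few design points lie within about $1/n$ of a zero hyperplane and carry enormous weights. The GP cannot fit $Y_m$ exactly *along* the hyperplane, so it reduces the residuals at these points by acquiring large derivatives *across* it.

Fix $a\in Z$, and let $E_q$ be the best uniform error in approximating $Y_m(a,\cdot)$ by polynomials of degree $q$. Put $q_n=\lceil(2\alpha+3)\log n/\log\log n\rceil$.

**Proposition 2** Let Assumption 1 hold with $\alpha>2$. Along any sequence of $n$ for which $E_{q_n}\ge n^{-o(1)}$, and for every $\eta>0$, we have $\mathrm{sd}(GY_m)\gtrsim n^{\kappa-\eta}$ w.h.p.

*Proof.* Let $g=GY_m$, and take $j$ from (1). Put $k_0=\lfloor\gamma\rfloor$ and $c_0=\min\{1/2,\,k_0+1-\gamma\}$. We may assume that $\eta<\min\{c_0,\kappa\}$ and, after a reflection, that $a<1$. Let $L=n^\delta$, with $\delta>0$ small. The exponents $C$ in the factors $L^C$ below do not depend on $\delta$, and these factors absorb logarithms.

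For an index $i$, let $A'$, $\Gamma'$ and $g'$ denote $A$, $\Gamma$ and $g$ computed without $x_i=(t_i,z_i)$. Define

$$\tau_i=n(t_i-a),\qquad x(\tau)=(a+\tau/n,\,z_i),\qquad e(\tau)=(Y_m-g')(x(\tau)).$$

The rank-one update formula is

$$g=g'+\frac{e(\tau_i)\,\Gamma'(\cdot,x_i)}{Y_d(x_i)+\Gamma'(x_i,x_i)}. \tag{9}$$

Call $i$ *active* if the other points form a regular design and $\sup_{[0,L]}|e|\ge1/L$. This property is determined by $z_i$ and the other points.

*Step 1: w.h.p., some active index has $\tau_i\in[1,L]$.* We have $A(g)\lesssim n^\alpha$, so $\|g\|_H\le n^\alpha$. Applying (6) with $q=q_n$ gives

$$\|(Y_m-g)(a,\cdot)\|_\infty\ge E_{q_n}-1/n\ge n^{-o(1)}.$$

By (8), this residual has Lipschitz constant $\lesssim1$. By Lemma 1, w.h.p. every $z$ is within $CL^{-1/p}$ of some $z_i$ with $\tau_i\in[1,L]$. For one such index, therefore, $|(Y_m-g)(a,z_i)|\ge n^{-o(1)}$.

On the other hand, (9), the Cauchy–Schwarz inequality and (8) give

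$$|(g-g')(x(0))|\le\frac{\Gamma'(x(0),x(0))^{1/2}}{2Y_d(x_i)^{1/2}}\,|e(\tau_i)|\lesssim|e(\tau_i)|.$$

Hence $|e(0)|+|e(\tau_i)|\ge n^{-o(1)}$, and $i$ is active.

*Step 2: dependence of the fit on one coordinate.* Fix an active index $i$, and hold $z_i$ and the other points fixed. Define $\ell(\varphi)=\partial_t^j\varphi(a,z_i)$. Let $\psi$ represent $\ell$ in $(H,A')$, and put $\sigma^2=A'(\psi)=\ell(\psi)$. By (9), $\ell(g)=R(\tau_i)$, where

$$R(\tau)=\ell(g')+\frac{n^\alpha\psi(x(\tau))\,e(\tau)}{b(\tau)},\qquad b(\tau)=n^\alpha\big[Y_d(x(\tau))+\Gamma'(x(\tau),x(\tau))\big].$$

We approximate each ingredient uniformly on $[0,L]$. For a linear combination of powers of $\tau$, let $|\cdot|_*$ be its largest absolute coefficient. If $A'(\varphi)\le1$, Taylor's formula and (8) give

$$n^{\alpha/2}\varphi(x(\tau))=\sum_{k\le k_0}\ell_k(\varphi)\tau^k+O(L^Cn^{-c_0}), \tag{10}$$

where the $\ell_k$ are linear functionals of norm $\lesssim1$ on $(H,A')$. Apply (10) to a multiple of $g'$, noting that $A'(g')\lesssim n^\alpha$. Note also that $n^\alpha\Gamma'(x(\tau),x(\tau))$ is the squared Hilbert norm of the functional on the left of (10). Since $Y_m$ and $s$ are Lipschitz, we obtain

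$$e=\bar e+O(L^Cn^{-c_0}),\qquad b=\bar b+O(L^Cn^{-c_0}),\qquad\bar b(\tau)=s(a,z_i)\tau^\alpha+P(\tau).$$

Here $\bar e$ and $P$ are polynomials of degrees at most $k_0$ and $2k_0$, and $|\bar e|_*+|P|_*\lesssim1$. Since $i$ is active, $|\bar e|_*\ge L^{-C}$ when $\delta$ is small.

Next, the function $\varphi_0(x)=K(x,0)\prod_{a'\in Z}(t-a')^j$ belongs to $H$ and has $|\ell(\varphi_0)|\ge c$. By (7),

$$\sigma^2\ge\frac{\ell(\varphi_0)^2}{A'(\varphi_0)}\gtrsim\frac1{\max\{n,n^{\alpha-2j}\}}\ge n^{-2}.$$

Let $\Lambda$ be the largest absolute coefficient of the degree-$j$ Taylor polynomial of $n^\alpha\psi(x(\tau))$. The coefficient of $\tau^j$ shows that $\Lambda\ge n^{\alpha-j}\sigma^2/j!\gtrsim n^\kappa$. By (8), the Taylor remainder divided by $\Lambda$ is $\lesssim L^{j+1}n^{-3/2}/\sigma$. Thus

$$n^\alpha\psi(x(\tau))=\Lambda\big[\bar\psi(\tau)+O(L^Cn^{-1/2})\big],\qquad\deg\bar\psi\le j,\quad|\bar\psi|_*=1.$$

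With $\beta=\ell(g')/\Lambda$ and $F=\beta\bar b+\bar e\bar\psi$, we conclude that

$$b(\tau)R(\tau)/\Lambda=F(\tau)+O\big((1+|\beta|)L^Cn^{-c_0}\big). \tag{11}$$

*Step 3: the two terms of $F$ cannot cancel.* Both $2k_0$ and $k_0+j$ are smaller than $\alpha$. So the coefficient of $\tau^\alpha$ in $F$ is $\beta s(a,z_i)$, and $|\beta|\le C|F|_*$. By compactness of the unit spheres of polynomials of bounded degree,

$$|\bar e|_*\le C|\bar e\bar\psi|_*\le C\big(|F|_*+|\beta||\bar b|_*\big)\lesssim|F|_*.$$

Therefore $1+|\beta|\le L^C|F|_*$. Let $\mathcal B_i=\{\tau\in[1,L]:|R(\tau)|\le n^{\kappa-\eta}\}$. By (11), $|F|\le L^Cn^{-\eta}|F|_*$ on $\mathcal B_i$. By linear independence of the powers, $\sup_{[1,2]}|F|\ge c|F|_*$.

We now use the Turán–Nazarov inequality (Nazarov 1994). If $\Psi(y)=\sum_{k=0}^qc_ke^{\lambda_ky}$ and $E$ is a subset of positive measure of an interval $I$, then

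$$\sup_I|\Psi|\le e^{|I|\max_k|\mathrm{Re}\,\lambda_k|}\,(C|I|/|E|)^q\,\sup_E|\Psi|.$$

Take $\Psi(y)=F(e^y)$, $q=\lceil\alpha\rceil$, $I=[0,\log L]$ and $E=\log\mathcal B_i$. Since $|E|\ge|\mathcal B_i|/L$, we get

$$|\mathcal B_i|\le L^Cn^{-\eta/\lceil\alpha\rceil}.$$

*Step 4: a union bound.* Condition on $z_i$ and the other points. For the independent design, $\tau_i$ has density $1/n$. For an LHS, the other points reveal the stratum of $t_i$, and $\tau_i$ is uniform on an interval of length one. At most $L+1$ of these intervals meet $[1,L]$. In both cases, the probability that some active index has $\tau_i\in\mathcal B_i$ is at most $L^Cn^{-\eta/\lceil\alpha\rceil}$. This tends to zero when $\delta$ is small.

By Step 1, w.h.p. $\|\partial_t^jg\|_\infty>n^{\kappa-\eta}$. Lemma 2(1) with $\mu=\int g$ completes the proof. $\square$

The two propositions lead to our first main result.

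**Theorem 1** Let Assumption 1 hold, and take $\widetilde Y_m=Gy$ and $\widetilde Y_d=Y_d$.

1. If $\alpha\le2$ and $Y_m\in C^\infty(\mathcal X)$, then $\|\widetilde Y_m-Y_m\|_\infty\to0$ in probability. The estimators (2) are consistent as $n,N\to\infty$.
2. Suppose that $\alpha>2$ and that, for some $a\in Z$, the function $Y_m(a,\cdot)$ is not the restriction of an entire function on $\mathbb C^{p-1}$. Then, along a deterministic subsequence,
$$\frac{\log\|\widetilde Y_m-Y_m\|_2}{\log n}\to\kappa\quad\text{in probability}.$$
The full sequence can be used if $\liminf_qE_q^{1/q}>0$. Along the same sequence, if $N\ge n^c$ for some $c>0$, both estimators for $u=\{1,\ldots,p\}$ tend to one in probability, although $S^{X_u}<1$.
3. In the setting of part 2, suppose also that $\alpha<4$, $Z=\{1/2\}$ and $Y_d(1-t,z)=Y_d(t,z)$. Then, for the same $n$ and $N$, both estimators tend to zero in probability for every $u$ with $1\notin u$.

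*Proof.* For part 1, let $q=\lceil\sqrt{\log n}\rceil$. Jackson's theorem provides a polynomial $P$ of degree $q$ that approximates $Y_m/K(\cdot,0)$ uniformly to within $O(q^{-B})$ for every $B$. Its coefficients are at most $C^q$. By the explicit basis of $H$, the function $g_*=PK(\cdot,0)$ satisfies

$$\|g_*-Y_m\|_\infty=O((\log n)^{-B})\ \text{ for every }B,\qquad\|g_*\|_H\le(Cq)^q=n^{o(1)}. \tag{12}$$

For $\Delta=Gg_*-g_*$, (4) gives $A(\Delta)=-\langle g_*,\Delta\rangle_H$, and so $A(\Delta)\le\|g_*\|_H^2$. By (8), $\|\Delta\|_\infty\to0$ on regular designs. Proposition 1, with $\kappa=0$, shows that $G(Y_m-g_*)$ and $G\xi$ also tend to zero uniformly, in probability. Part 1 follows from (3).

For part 2, suppose that $E_q^{1/q}\to0$. A polynomial of degree $q$ that is bounded by one on the cube is bounded by $C^q$ on any fixed compact subset of $\mathbb C^{p-1}$. The telescoping series of best approximations would then converge to an entire extension of $Y_m(a,\cdot)$. Hence $E_q\ge c^q$ for infinitely many $q$. Since $q_n$ takes every large integer value and $c^{q_n}=n^{-o(1)}$, Proposition 2 applies along a subsequence. Under the liminf condition it applies along the full sequence.

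Together with Proposition 1, this shows that $\|\widetilde Y_m\|_\infty\lesssim n^\kappa$ w.h.p. and that $\mathrm{sd}(\widetilde Y_m)=n^{\kappa+o_P(1)}$. The stated limit follows. The MC errors in the numerators and denominators of (2) are w.h.p. $\lesssim n^{2\kappa}N^{-1/2}$. Both estimators therefore equal

$$\frac{\mathrm{Var}_X(\mathbb E_X(\widetilde Y_m\mid X_u))}{\mathrm{sd}(\widetilde Y_m)^2}+o_P(1), \tag{13}$$

which completes part 2.

For part 3, write $g=GY_m=g_c+g_o+g_e$. Here $g_c(t,z)=e^{-\theta_1(t-1/2)^2}g(1/2,z)$, and $g_o$ is the odd part of $g$ under $t\mapsto1-t$. The remainder $g_e$ is even and vanishes at $t=1/2$, so it is orthogonal in $H$ to both $g_o$ and $g_c$. Put $\mu=n^{-1/2}A(g_e)^{1/2}$. Lemma 2 and Proposition 1 give $|g_c|\lesssim1$, $\|g_o\|_{C^1}\lesssim n^\kappa$ and $\|g_e\|_{C^2}\lesssim\mu$. In particular, $|g_o|\lesssim n^\kappa d$ and $|g_e|\lesssim\mu d^2$. By (4),

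$$n\mu^2=\sum_iw_i(Y_m-g_c)(x_i)\,g_e(x_i)-\sum_i\Phi(x_i),\qquad\Phi=g_og_e/Y_d.$$

By (7), the first sum is $\lesssim\mu\max\{n,n^{\alpha-2}\}$ in absolute value.

For the second sum, take $r=n^{-c}$ with $c$ small, and partition $\mathcal X$ into cubes of side $1/\lceil r^{-6}\rceil$. By Lemma 1, w.h.p. all their counts have relative error at most $r^6$. On the cubes contained in $\{d\ge r\}$, both $\Phi$ and its Lipschitz constant are $\lesssim\mu n^\kappa r^{-5}$. Since $\Phi$ is odd, its integral over their union is zero. These cubes thus contribute $\lesssim\mu n^{\kappa+1}r$. The other points have $d_i\le2r$ and contribute $\lesssim\mu n^\kappa r^{4-\alpha}\sum_id_i^{-1}\lesssim\mu n^{\kappa+1}r^{4-\alpha}$.

Since $\max\{0,\alpha-3\}<\kappa$, it follows that $\|g_c+g_e\|_\infty\le n^{\kappa-c'}$ w.h.p. for some $c'>0$. If $1\notin u$, then $\mathbb E_X(g_o\mid X_u)=0$. The noise part is negligible by Proposition 1, so (13) tends to zero. $\square$

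### 3.2 Analysis of the Estimators Using Smoothed Squared Residuals

A variance metamodel built from the same residuals that it weights cannot give much weight to a region where the fit is poor. This self-normalization replaces the usual lower bound on $Y_d$. The auxiliary estimates below follow standard arguments for smoothing splines (Utreras 1988) and local averaging (Stone 1977). We now allow any $p\ge1$ and drop Assumption 1.

**Assumption 2** The space $H$ is a dense subspace of $C(\mathcal X)$ and embeds continuously in the Sobolev space $W^{\nu,2}(\mathcal X)$ for some $\nu>p/2$.

**Assumption 3** The functions $Y_m$ and $Y_d$ are continuous, $Y_d>0$ almost everywhere, and $\sup_x\mathbb E\exp(c(f(x,\varepsilon)-Y_m(x))^2)<\infty$ for some $c>0$.

**Assumption 4** We have $0\le W(x)\le C(1+|x|)^{-p-1}$, and $W\ge c$ near the origin. Moreover, $h\to0$ and $nh^p/\log n\to\infty$.

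Gaussian and Matérn kernels satisfy Assumption 2. Write $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$, and likewise for vectors, and put $[g]^2=\|g\|_n^2+\|g\|_H^2/n$. Almost sure statements follow from the Borel–Cantelli lemma, whatever the dependence between samples of different sizes. In particular, a fourth-moment bound shows that $n^{-1}\sum_i\xi_i^4$ is almost surely bounded.

**Lemma 3** Let Assumptions 2 and 3 hold, and fix a bounded measurable function $\omega$. Almost surely, for large $n$ and all $g\in H$,

$$\|g\|_2\le C[g],\qquad\Big|\frac1n\sum_i\omega(x_i)\xi_ig(x_i)\Big|\le n^{-c}[g].$$

*Proof.* Partition $\mathcal X$ into cubes $Q$ of side $r\asymp n^{-b}$, where $1/(2\nu)<b<1/p$. The Bramble–Hilbert lemma (Dupont and Scott 1980) and the Sobolev embedding provide a piecewise polynomial $P$, of degree less than $\nu$, with

$$\sum_Q\sup_Q|g-P|^2\le Cr^{2\nu-p}\|g\|_H^2.$$

By Lemma 1, $\|g-P\|_2+\|g-P\|_n\le Cr^\nu\|g\|_H\le n^{-c}[g]$. Now cut each $Q$ into a large fixed number of equal subcubes. On one of them $|P|\ge\frac12\sup_Q|P|$, and each contains at least $cnr^p$ points. Hence $\|P\|_2\le C\|P\|_n$, which gives the first bound.

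On the design, the piecewise polynomials form a space of dimension at most $Cn^{bp}$. Choose a basis of this space that is orthonormal for $\|\cdot\|_n$. By the conditional sub-Gaussian tail bound, all coefficients of the vector $(\omega(x_i)\xi_i)$ in this basis are at most $C\sqrt{\log n/n}$, except with probability $O(n^{-2})$. Its projection onto the space thus has norm at most $n^{-c}$. Applying the Cauchy–Schwarz inequality separately to $P$ and $g-P$ gives the second bound. $\square$

**Theorem 2** Let Assumptions 2 to 4 hold, and let $M<\infty$. For every fixed $l\ge1$, almost surely,

$$\|g_l-Y_m\|_2\to0\qquad\text{and}\qquad\|V_l-Y_d\|_1\to0.$$

Consequently, the estimators (2) based on $(g_l,V_l)$ are consistent as $n,N\to\infty$. If $K$ is Gaussian and $Y_m\in C^\infty(\mathcal X)$, the same conclusions hold for $l=2$ and $M=\infty$.

*Proof.* *Step 1: a comparison inequality.* Let $0<v_i\le C$ and $g_0\in H$. Put $r_i=y_i-g_0(x_i)$ and $\Delta=G_vy-g_0$. By (4),

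$$A_v(\Delta)=\sum_i\omega(x_i)\xi_i\Delta(x_i)+\sum_i\Big(\frac{r_i}{v_i}-\omega(x_i)\xi_i\Big)\Delta(x_i)-\langle g_0,\Delta\rangle_H.$$

Since $n[\Delta]^2\le CA_v(\Delta)$, Lemma 3 and the Cauchy–Schwarz inequality give

$$[\Delta]^2\le C\bigg\{n^{-c}+\frac1n\sum_iv_i\Big(\frac{r_i}{v_i}-\omega(x_i)\xi_i\Big)^2+\frac{\|g_0\|_H^2}n\bigg\}. \tag{14}$$

This holds even if $v$ and $g_0$ depend on the data, and $C$ does not depend on $\omega$. If some $v_i=0$ in (5), then $g_l$ and $g_{l+1}$ both interpolate $y_i$. For $g_0=g_l$ we then have $\Delta(x_i)=0$, and (14) holds with such indices omitted.

We shall prove by induction that, almost surely,

$$\|g_l-Y_m\|_n\to0\qquad\text{and}\qquad\|g_l\|_H^2/n\to0. \tag{15}$$

For $l=1$, apply (14) with $\omega=1/\lambda$ and a fixed $g_0$ such that $\|g_0-Y_m\|_\infty\le\eta$. Then let $\eta\downarrow0$. For the same $g_0$ and any $l$, (15) and Lemma 3 give $\limsup_n\|g_l-g_0\|_2\le C\eta$. So (15) implies $\|g_l-Y_m\|_2\to0$.

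*Step 2: the variance metamodel.* Assume (15), and let $r_i=y_i-g_l(x_i)$. Then $\|r-\xi\|_n\to0$ and $n^{-1}\sum_i|r_i^2-\xi_i^2|\to0$.

Partition $\mathcal X$ into cubes $Q$ of side comparable to $h$, so small that $W((x-x')/h)\ge c$ within each cube. By Lemma 1, $\#Q/(n|Q|)\to1$ uniformly. The denominator in (5) is therefore comparable to $nh^p$, uniformly in $x$. Let $\bar V(x)$ be the average of the $r_i^2$ over the cube containing $x$. Both $V_l$ and $\bar V$ have the form $\sum_i\pi_i(x)r_i^2$, with probability weights satisfying

$$\pi_i(x)\le\frac C{nh^p},\qquad\sum_{i'}\pi_i(x_{i'})+n\int\pi_i\le C,\qquad\sup_x\sum_{|x_i-x|>\eta}\pi_i(x)\to0\quad(\eta>0).$$

By the second property, replacing $r_i^2$ by $\xi_i^2$ causes a vanishing $L^1$ error under both Lebesgue measure and the empirical measure of the design. By the third, $\sum_i\pi_i(x)Y_d(x_i)\to Y_d(x)$ uniformly.

It remains to consider $T(x)=\sum_i\pi_i(x)(\xi_i^2-Y_d(x_i))$. Given the design, the first property and Bernstein's inequality yield

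$$\mathbb P(|T(x)|>\eta)\le2\exp(-cnh^p\min\{\eta,\eta^2\}).$$

A union bound gives $\max_i|T(x_i)|\to0$. Integrating the tail bound shows that $\int(|T|-\eta)_+$ has summable conditional means, so $\|T\|_1\to0$ as well. Thus $V_l$ and $\bar V$ converge to $Y_d$ in $L^1$ of both measures, almost surely.

*Step 3: the next mean metamodel.* Fix $0<\delta<M$, and define the bounded Lipschitz function $\phi(y)=1/\max\{\delta,\min\{y,M\}\}$. Apply (14) with $g_0=g_l$ and $\omega=\phi(Y_d)$. Writing $V_i'=V_l(x_i)$, we have

$$\frac{r_i}{v_i}-\omega(x_i)\xi_i=\phi(V_i')(r_i-\xi_i)+\big(\phi(V_i')-\omega(x_i)\big)\xi_i+\Big(\frac1{v_i}-\phi(V_i')\Big)r_i.$$

The first two terms tend to zero in $\|\cdot\|_n$, by Step 2 and the bound on $n^{-1}\sum_i\xi_i^4$. The third contributes at most $Cn^{-1}\sum_{0<V_i'<\delta}r_i^2/V_i'$ to (14).

Since $V_l\ge c\bar V$, every cube satisfies the self-normalizing bound

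$$\sum_{x_i\in Q,\ V_i'>0}\frac{r_i^2}{V_i'}\le C\,\#Q.$$

Moreover, only cubes on which $\bar V<C\delta$ contain an index with $V_i'<\delta$. As $\bar V\to Y_d$ in measure,

$$\limsup_n\,[g_{l+1}-g_l]^2\le C\,\big|\{x:Y_d(x)\le C\delta\}\big|,$$

with constants independent of $\delta$. The right side tends to zero as $\delta\downarrow0$, by Assumption 3. This proves (15) for $l+1$. Consistency of the estimators follows from (3).

*Step 4: removing the cap.* Let $K$ be Gaussian and $Y_m$ smooth. Apply (14) to $g_1$, with $\omega=1/\lambda$ and with $g_0=g_*$ from (12). Lemma 3 and Lemma 2(1) give $\|g_1-Y_m\|_\infty\to0$ almost surely. By Step 2, $\max_iV_1(x_i)\le2\|Y_d\|_\infty+o(1)$. The uncapped $g_2$ therefore eventually equals the fit with cap $2\|Y_d\|_\infty+1$. $\square$

## 4 EXAMPLES

This section evaluates two models analytically, one above the threshold and one at it.

**A Cubic Zero.** Let $K$ be Gaussian, let $\varepsilon$ be standard normal, and consider

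$$\mathcal Y=\frac1{1+X_2}+\Big|X_1-\frac12\Big|^{3/2}\varepsilon,\qquad S^{X_2}=\frac{1/2-(\log2)^2}{1/2-(\log2)^2+1/32}\approx0.385.$$

Here $\alpha=3$ and $\kappa=1$. The finite difference of $1/(1+z)$ of order $q+1$ and step $1/(q+1)$ shows that $E_q\ge\frac12(4e)^{-q-1}$, so Theorem 1 applies along the full sequence. With the true variances, the $L^2$ error of the mean metamodel is $n^{1+o_P(1)}$, and both estimators of $S^{X_2}$ tend to zero when $N\ge n^c$. With the uncapped pair $(g_2,V_2)$ and Assumption 4, both tend to $S^{X_2}$.

**The Ishigami Function.** Zhang et al. (2023) use $\mathcal Y=\sin X_1+7\sin^2X_2+0.1X_3^4\sin X_1$, with independent uniform variables on $[-\pi,\pi]$ and with $X_3$ as the noise. After rescaling the two inputs, $Y_d$ is a multiple of $\sin^2(2\pi t)$. Thus $Z=\{0,1/2,1\}$ and $\alpha=2$, which is exactly the critical order. For a Gaussian kernel, our theorems show that the true variances and the smoothed residuals both give consistent estimators. However, a variance metamodel that undershoots slightly and is clipped at a small positive value can fail, even though its uniform error is polynomially small.

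**Proposition 3** Consider the Ishigami model with a fixed Gaussian kernel. Let $0<b<1$, and let $j$ be an integer with $b(j-1)>1$. Put $v_i=\max\{Y_d(x_i)-n^{-2b},\,n^{-2jb}\}$, so that $|v_i-Y_d(x_i)|\le n^{-2b}$. Then, for every $\eta>0$, w.h.p.

$$\mathrm{sd}(G_vy)\gtrsim n^{b(j-1)-1-\eta}.$$

*Proof.* Let $\rho=cn^{-b}$, with $c$ so small that $v_i=n^{-2jb}$ on the slab $\Sigma=[\rho/2,\rho]\times[0,1]$. By Lemma 1, w.h.p. every cell of $\Sigma$ contains a design point. Let $\psi$ represent $\ell(\varphi)=\partial_t^j\varphi(\rho,0)$ in $(H,A_v)$. Then $\|\psi\|_H\le C$.

Take $\varphi_0(x)=K(x,0)\prod_{a\in Z}(t-a)^j$. Treating the cases $Y_d(x_i)\le2n^{-2b}$ and $Y_d(x_i)>2n^{-2b}$ separately shows that $\varphi_0(x_i)^2\le Cv_i$. Hence $\ell(\psi)\ge\ell(\varphi_0)^2/A_v(\varphi_0)\ge c/n$. By Lemma 2(2), some $x_i\in\Sigma$ has $|\psi(x_i)|\gtrsim n^{-jb-1}$.

By (4), $\ell(G_vy)=\sum_{i'}y_{i'}\psi(x_{i'})/v_{i'}$. Given the design and the other outputs, this is an affine function of the value of $X_3^4$ in run $i$. Its slope has magnitude $\gtrsim n^{-jb-1}n^{2jb}n^{-b}=n^{b(j-1)-1}$. Since $X_3^4$ has a fixed continuous distribution, $|\ell(G_vy)|\ge n^{b(j-1)-1-\eta}$ w.h.p. Finally, $\|G_vy\|_H^2\le Cn^{1+2jb}$ by (4), so Lemma 2(1) gives the claim. $\square$

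Proposition 3 identifies one mechanism that can produce the instability reported by Zhang et al. (2023), but it does not analyze their GP variance metamodel. All our results are asymptotic and concern fixed hyperparameters, and Theorem 2 gives no convergence rate. Within this scope, accuracy of the variance metamodel does not guarantee consistency of the Sobol' index estimators, whereas positive local averaging of the fit's own squared residuals does.
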